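# On Design-Unbiased Conditional Prediction Errors in Mixed Models with Application to Small Area Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of a small area predictor can be measured given the data of the area, which yields the conditional MSE, or given the true area means, which yields the design MSE. This paper determines when one statistic can serve both purposes. In every natural exponential family with quadratic variance function, for every sample size and every prior with finite variance, there is a predictor whose conditional MSE is exactly unbiased for its design MSE. It is given by a single formula in the posterior mean and variance, and it is unique under a moment condition. No other natural exponential family admits a smooth formula of this kind. Its empirical version has a positive MSE estimator which is exactly unbiased under any linking model and, under standard conditions, second-order unbiased for the conditional MSE in the conjugate model. In the normal and Poisson cases we also find the best predictor among all those having a nonnegative design-unbiased MSE estimator. In the normal case, the MSE of such a predictor is never below $0.1228\ldots$ times the sampling variance, however many areas are pooled, and this constant is sharp.

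## 1. Introduction

Empirical Bayes (EB) predictors improve on direct estimates of small area means by pooling areas through a linking model. Their accuracy is usually reported by the unconditional mean squared error (MSE), for which second-order unbiased estimators are well developed. See Prasad and Rao (1990), Lahiri and Rao (1995), Datta, Rao and Smith (2005) and Chen, Lahiri and Rao (2025). This measure averages over both the data and the true mean of the area.

Two area-specific alternatives have been studied. The first is the conditional MSE (CMSE) given the data of the area, proposed by Booth and Hobert (1998). Sugasawa and Kubokawa (2016) derived its second-order unbiased estimator in the conjugate mixed models based on natural exponential families with quadratic variance functions (NEF-QVF), and showed that it differs from the MSE in the leading term outside the normal case. They closed by asking which measure should be reported.

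The second is the design MSE (DMSE) given the true area means. Statistical agencies favor it because it does not rely on the linking model. Rivest and Belmonte (2000) and Datta, Kubokawa, Molina and Rao (2011) gave unbiased estimators, but these are often negative. The remedies of Rao, Rubin-Bleuer and Estevao (2018) and Pfeffermann and Ben-Hur (2019) give up exact unbiasedness. Rao and Rao (2026) review recent work, including unit-level methods based on sample splitting.

In this paper, we choose the predictor and its error estimator together and ask two questions. Can one reported error be correct under both kinds of conditioning? And how much efficiency must be lost if the reported error is only required to be nonnegative and design-unbiased?

For the first question, let $y$ be the direct estimate, $Q$ the variance function, and $a$ and $V$ the posterior mean and variance under a prior which need not be conjugate. We prove that the CMSE of

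$$
\frac{y+a}{2}+\frac{V}{2Q(a)}\,Q'\Big(\frac{y+a}{2}\Big) \tag{1.1}
$$

is exactly unbiased for its DMSE, and that under a moment condition no other predictor with finite MSE has this property. Thus the conditional, design-based and unconditional approaches can agree, and their agreement determines the predictor.

For the second question, we obtain the exact optimum in the normal and Poisson cases. It is the usual formula for the Bayes estimator, applied to a certain minorant of the marginal density. In the normal case it follows that pooling can reduce the MSE by a factor of at most $8.14$. The same limit holds when unbiasedness is required only asymptotically.

Some ingredients are known. Our summations and integrations by parts are those of Stein (1981) and Hudson (1978). In the normal case, (1.1) is the midpoint of $y$ and $a$, which Hyvärinen (2025) used in a sampling algorithm, and its unbiasedness property follows quickly from Stein's formulas. Burris and Hoff (2020) fitted a prior to the other areas in order to retain an exact area-specific guarantee. Berger (1982) minimized the Bayes risk under an upper bound on the unbiased risk estimate, whereas our constraint is a lower bound. The tangent function in Section 4 also occurs in the minimum Fisher information problems of Huber (1964) and Bickel (1981). To our knowledge, formula (1.1) for NEF-QVF, its uniqueness and the optimality results of Section 4 are new.

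Section 2 sets up the problem in general mixed models. Section 3 treats the first question for NEF-QVF, and Section 4 treats the second. Section 5 gives a numerical comparison and Section 6 concludes. Technical proofs are placed in the Appendix.

## 2. Conditional and Design MSEs in General Mixed Models

Let $\boldsymbol\xi=(\xi_1,\ldots,\xi_m)^t$ be the area means. Given $\boldsymbol\xi$, the direct estimates $y_1,\ldots,y_m$ are independent, and the law of $y_i$ depends only on $\xi_i$. We fix one area and drop its index, writing $f(y|\xi)$ for its density or mass function. The data of the other areas are denoted by $Z$.

A *procedure* is a pair $(\delta,M)$ of functions of $(y,Z)$, where $\delta$ predicts $\xi$ and $M$ estimates the loss $L=(\delta-\xi)^2$. In a mixed model, $\xi$ has a prior $G$, and $Z$ is independent of $(\xi,y)$. The three measures of error are

$$
{\rm MSE}=E[L],\qquad {\rm CMSE}=E[L\,|\,y],\qquad {\rm DMSE}=E[L\,|\,\boldsymbol\xi].
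$$

We call $M$ *design-unbiased* if $E[M|\boldsymbol\xi]={\rm DMSE}$ for all $\boldsymbol\xi$. Our constructions have this property. The uniqueness results and lower bounds use only the condition

$$
E_\xi[M]=E_\xi[L]<\infty\quad\text{for all }\xi, \tag{2.1}
$$

where $E_\xi$ averages over $y$ and $Z$ with $\xi$ fixed. In those results the law of $Z$ is arbitrary. Hence the other area means may be fixed or random, and $Z$ may include external randomization.

Let $f(y)=\int f(y|\xi)\,G(d\xi)$, and put

$$
a=E[\xi|y],\qquad b=E[\xi^2|y],\qquad V=b-a^2 .
$$

The CMSE of a predictor $\delta(y)$ is $V+(\delta-a)^2$. We call $\delta(y)$ *matching* for $G$ if (2.1) holds with $M=V+(\delta-a)^2$. The next lemma reduces the problem with $m$ areas to finding matching predictors for one area.

**Lemma 2.1.** *Let $\widehat G$ be a prior depending on $Z$. Let $\delta$ be matching for $\widehat G$, and let $M$ be its CMSE computed under $\widehat G$. Then $M$ is nonnegative, design-unbiased, and unbiased for the MSE under every joint distribution of $\boldsymbol\xi$. If $\boldsymbol\xi$ has any joint prior and $\widehat G$ is the conditional law of $\xi$ given $Z$, then also $M=E[L|y,Z]$.*

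*Proof.* Given $(\boldsymbol\xi,Z)$, the prior $\widehat G$ is fixed and $y$ has density $f(y|\xi)$. Hence $E[M|\boldsymbol\xi,Z]=E[L|\boldsymbol\xi,Z]$, and we integrate these nonnegative quantities. The last statement is Bayes' rule. $\Box$

## 3. Applications to NEF-QVF

We now take

$$
f(y|\xi)=\exp[n\{\theta y-\psi(\theta)\}+c(y,n)],\qquad \xi=\psi'(\theta),\qquad \psi''(\theta)=Q(\xi), \tag{3.1}
$$

where $Q(x)=v_0+v_1x+v_2x^2$ and $n$ is known. The parameters $\theta$ and $\xi$ range over open intervals $\Theta$ and $\Omega$. No result requires $n$ to be large.

### 3.1. The matching predictor in NEF-QVF

**Assumption 3.1.** $G$ is a probability distribution on $\Omega$. If $v_2>0$, it has finite variance.

Define

$$
W=\frac{V}{Q(a)},\qquad \delta_G=\frac{y+a}{2}+\frac W2\{v_1+v_2(y+a)\},\qquad M_G=V+(\delta_G-a)^2 . \tag{3.2}
$$

The predictor $\delta_G$ is (1.1). It commutes with affine transformations of $y$ and is unchanged when $(Q,n)$ is replaced by $(cQ,cn)$. By the classification of Morris (1982), it therefore suffices to consider

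$$
Q(x)=1,\quad x,\quad x-x^2,\quad x+x^2,\quad x^2,\quad 1+x^2 .
$$

These are the normal, Poisson, binomial, negative binomial, gamma and generalized hyperbolic secant (GHS) families. The following bounds are proved in Appendix A.

**Lemma 3.1.** *Under Assumption 3.1, $b(y)$ is bounded by a polynomial if $v_2\le0$, and is $O(e^{\varepsilon|y|})$ for every $\varepsilon>0$ if $v_2>0$. Moreover, $E_\xi[b+\delta_G^2]<\infty$ for every $\xi\in\Omega$. If $G$ has a finite sixth moment, then $E[\delta_G^2]<\infty$.*

**Theorem 3.1.** *Under Assumption 3.1, $\delta_G$ is matching, namely*

$$
E_\xi[M_G]=E_\xi[(\delta_G-\xi)^2]\quad\text{for every }\xi\in\Omega .
$$

*Proof.* Put $H=(\delta_G-\xi)^2-M_G=(\xi-a)^2-2(\xi-a)(\delta_G-a)-V$. Substituting (3.2) gives

$$
H=(\xi-y)(\xi-a-v_2Wa)-W(v_0+v_1\xi+v_2\xi y). \tag{3.3}
$$

By Lemma 3.1, $E_\xi|H|<\infty$. We show that $E_\xi[H]=0$.

*Normal case.* Since $a'=nV$, the product $f(y|\xi)H$ is the derivative in $y$ of $f(y|\xi)(\xi-a)/n$, which vanishes at $\pm\infty$.

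*Gamma case.* Let $k=b/a=a+Wa$. The integrals $I_j=\int\xi^{j-n}e^{-ny/\xi}G(d\xi)$ satisfy $I_j'=-nI_{j-1}$, so $k=I_2/I_1$ has derivative $nW\ge0$. Hence

$$
f(y|\xi)H=\frac{\partial}{\partial y}\Big\{\frac{y\xi}{n}f(y|\xi)(\xi-k)\Big\}.
$$

The expression in braces vanishes at $0$ because $k$ is nondecreasing. It vanishes at $\infty$ by Lemma 3.1, because $k\le b/a(1)$ for $y\ge1$.

*Poisson, binomial and negative binomial cases.* Here $Q(x)=x+v_2x^2$, and the count $z=ny$ satisfies

$$
(z+1)(1+v_2\xi)f(z+1|\xi)=(n+v_2z)\,\xi f(z|\xi). \tag{3.4}
$$

Let $k(z)=b(z)/a(z)$. With $a$ and $W$ evaluated at $z$, we have $k(z)=a+v_2Wa+W$. For $z\ge1$, (3.4) gives

$$
k(z-1)=\frac{E[\xi(1+v_2\xi)|z]}{1+v_2a}=a+v_2Wa .
$$

Define $J(z)=(1+v_2z/n)\,\xi f(z|\xi)\{\xi-k(z)\}$ and $J(-1)=0$. By (3.4),

$$
J(z-1)=y(1+v_2\xi)f(z|\xi)(\xi-a-v_2Wa).
$$

Therefore $f(z|\xi)H=J(z)-J(z-1)$. The sum over $z$ is zero, since $J(n)=0$ in the binomial case and $J(z)\to0$ otherwise.

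*GHS case.* Here $\xi=\tan\theta$ with $|\theta|<\pi/2$. The variable $x=ny$ has density $h_n(x)e^{\theta x}\cos^n\theta$, where

$$
h_n(\zeta)=\frac{2^{n-2}}{\pi\Gamma(n)}\,\Gamma\Big(\frac{n+i\zeta}{2}\Big)\Gamma\Big(\frac{n-i\zeta}{2}\Big).
$$

The recursion of the gamma function gives $h_{n+1}(x+i)=(1-iy)h_n(x)$. Regarding $G$ as a law for $\theta$, define the entire functions

$$
\Lambda_j(\zeta)=\int e^{t\zeta}\tan^jt\,\cos^{n-1}t\;G(dt),\qquad j=0,1 .
$$

Let $I(x)=\int e^{tx}\cos^nt\,G(dt)$. For $\zeta=x+ir$ with $|r|\le1$, the inequality $\cos(rt)\ge\cos t$ gives ${\rm Re}\,\Lambda_0(\zeta)\ge I(x)>0$. Also $|\Lambda_1(\zeta)|\le I(x)(1+b)$. Thus $k=\Lambda_1/\Lambda_0$ is analytic on this strip, and $|k|\le1+b$. Since $e^{it}=(1+i\tan t)\cos t$,

$$
k(x+i)=\frac{a+ib}{1+ia}=a+Wa+iW .
$$

Let $F(\zeta)=h_{n+1}(\zeta)e^{\theta\zeta}\{\xi-k(\zeta)\}$. Stirling's formula gives $h_{n+1}(\zeta)=O(|x|^ne^{-\pi|x|/2})$ on the strip, so $F$ decays exponentially there by Lemma 3.1. By Cauchy's theorem, $\int F(x+i)\,dx=\int F(x)\,dx$, which is real. Taking imaginary parts yields

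$$
E_\xi\big[{\rm Im}\{(1-iy)(1+i\xi)(\xi-a-Wa-iW)\}\big]=0 .
$$

The integrand is $(\xi-y)(\xi-a-Wa)-W(1+\xi y)=H$. $\Box$

We next show that $\delta_G$ is unique, and that a better predictor cannot be obtained by using the other areas or by requiring unbiasedness only in the limit.

**Theorem 3.2.** *Suppose that $G$ has a finite sixth moment.*

*(i) Let $(\delta,M)$ have finite MSE and satisfy both (2.1) and $E[M|y]={\rm CMSE}$. Then $E[\delta|y]=\delta_G$ almost surely, and*

$$
{\rm MSE}(\delta)={\rm MSE}(\delta_G)+E[(\delta-\delta_G)^2].
$$

*In particular, $\delta_G$ is the only matching predictor with finite MSE.*

*(ii) Suppose also that $G$ has mass on both sides of every point of $\Omega$. Let the procedures $(\delta_m,M_m)$, with losses $L_m$, satisfy $E_\xi[M_m-L_m]\to0$ for every $\xi$, and $E\big|E[M_m-L_m|y]\big|\to0$. Then*

$$
\liminf_m{\rm MSE}(\delta_m)\ge{\rm MSE}(\delta_G).
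$$

*Proof.* (i) Put $d=E[\delta|y]$. Since $Z$ is independent of $(\xi,y)$, every procedure satisfies

$$
E[L-M|\xi,y]=\xi^2-b-2d(\xi-a)+E[L-M|y]. \tag{3.5}
$$

Hence $E_\xi[\xi^2-b-2d(\xi-a)]=0$. By Theorem 3.1 the same equation holds with $\delta_G$ in place of $d$. The difference $u=d-\delta_G$ therefore satisfies

$$
E_\xi[u(y)\{\xi-a(y)\}]=0\quad\text{for every }\xi\in\Omega, \tag{3.6}
$$

with $E_\xi[u^2]<\infty$ and $E[u^2]<\infty$.

Let $h^2=v_1^2-4v_0v_2$, and define the entire functions

$$
C(\tau)=\cosh(h\tau/2),\qquad S(\tau)=2h^{-1}\sinh(h\tau/2),
$$

where $S(\tau)=\tau$ if $h=0$. The function $\xi_\tau=\psi'(\theta+\tau)$ solves $d\xi_\tau/d\tau=Q(\xi_\tau)$. For small real $\tau$, its solution is

$$
\xi_\tau=\xi+\frac{S\,Q(\xi)}{C-S\,Q'(\xi)/2},
$$

as is checked from $C^2-h^2S^2/4=1$ and $Q'^2-4v_2Q=h^2$. Consequently

$$
\{C-SQ'(\xi)/2\}(\xi_\tau-a)=C(\xi-a)+S\,q(\xi,a),
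$$

where $q(\xi,a)=v_0+v_1(\xi+a)/2+v_2\xi a$. Applying (3.6) at $\xi_\tau$, we get

$$
E_\xi\big[u\,e^{n\tau y}\{C(\tau)(\xi-a)+S(\tau)q(\xi,a)\}\big]=0 .
$$

The left side is analytic on the strip $\theta+{\rm Re}\,\tau\in\Theta$, so it vanishes at $\tau=i\omega$ for every real $\omega$.

Now integrate this identity over $\xi\sim G$, which the Cauchy–Schwarz inequality permits. Since $E[\xi-a|y]=0$ and $E[q(\xi,a)|y]=Q(a)$,

$$
S(i\omega)\,E[u\,Q(a)e^{in\omega y}]=0 .
$$

The zeros of $S$ are isolated, so the Fourier transform of $uQ(a)f$ vanishes identically. As $Q(a)>0$, we obtain $u=0$. The formula for the MSE follows by conditioning on $(\xi,y)$.

(ii) Take a subsequence along which the MSE tends to its lower limit, assumed finite, and $d_m=E[\delta_m|y]$ converges weakly in $L^2(f)$ to some $d$. The ratio $f(y|\xi)/f(y)$ is bounded in $y$: use the prior mass above $\xi$ for $y\ge0$, and that below $\xi$ for $y<0$. We may therefore apply $E_\xi$ to (3.5) and pass to the limit. This gives (3.6) for $u=d-\delta_G$, so $d=\delta_G$. The result follows from ${\rm MSE}(\delta_m)\ge E[V]+E[(d_m-a)^2]$ and weak lower semicontinuity. $\Box$

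A formula such as (3.2) characterizes NEF-QVF. The proof is in Appendix B.

**Theorem 3.3.** *Consider (3.1) with an arbitrary variance function $Q$. Let $\Delta(y,a,V)$ be continuously differentiable in $(a,V)\in\Omega\times[0,\infty)$, with derivatives bounded by a polynomial in $|y|$, locally uniformly in $(a,V)$. If $\Delta(y,a(y),V(y))$ is matching for every prior supported on at most two points, then $Q$ is a polynomial of degree at most two.*

### 3.2. Estimation of the three MSEs by one statistic

Consider the mixed model of Ghosh and Maiti (2004) and Sugasawa and Kubokawa (2016). The prior density of $\theta$ is proportional to $\exp[\nu\{\mu\theta-\psi(\theta)\}]$, where $\mu=\psi'(\boldsymbol x^t\boldsymbol\beta)$ and $\nu>\max(v_2,0)$. The unknown parameter is $\boldsymbol\eta=(\boldsymbol\beta^t,\nu)^t$. In this model (Morris, 1983),

$$
a=\frac{ny+\nu\mu}{n+\nu},\qquad W=\frac1{n+\nu-v_2}.
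$$

We index these priors by $\boldsymbol\gamma=(W,U)^t$ with $U=\nu\mu W$, which ranges over an open set $\Gamma$. Since $(1+v_2W)a=nWy+U$, equations (3.2) and (3.3) become

$$
\delta_G=\tfrac12\big[\{1+(n+v_2)W\}y+U+v_1W\big], \tag{3.7}
$$

$$
H=(\xi-y)(\xi-U)-W\{ny(\xi-y)+v_0+v_1\xi+v_2\xi y\}. \tag{3.8}
$$

Both are affine in $\boldsymbol\gamma$. For an estimator $\widehat{\boldsymbol\gamma}(Z)\in\Gamma$, let $(\widehat\delta,\widehat M)$ be the pair (3.2) computed under the prior $\widehat{\boldsymbol\gamma}$.

Only the last assertion of the next theorem needs a regularity condition. It is a moment version of the expansions used by Sugasawa and Kubokawa (2016).

**Assumption 3.2.** The true $\boldsymbol\eta$ and its estimator $\widehat{\boldsymbol\eta}(Z)$ lie in a compact convex subset $K$ of the parameter space, and $\boldsymbol e=\widehat{\boldsymbol\eta}-\boldsymbol\eta$ satisfies

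$$
E[\boldsymbol e]=\frac{\boldsymbol r_m(\boldsymbol\eta)}m+o(m^{-1}),\qquad E[\boldsymbol e\boldsymbol e^t]=\frac{\boldsymbol\Sigma_m(\boldsymbol\eta)}m+o(m^{-1}),\qquad E\|\boldsymbol e\|^3=o(m^{-1}).
$$

The functions $\boldsymbol r_m$ and $\boldsymbol\Sigma_m$ are known, uniformly bounded and equicontinuous on $K$.

Under this assumption, define for $j=1,2$

$$
\widehat\gamma_j=\gamma_j(\widehat{\boldsymbol\eta})-m^{-1}c_{mj}(\widehat{\boldsymbol\eta}),\qquad c_{mj}=(\nabla\gamma_j)^t\boldsymbol r_m+\tfrac12{\rm tr}(\nabla^2\gamma_j\,\boldsymbol\Sigma_m). \tag{3.9}
$$

For all large $m$ this estimator lies in $\Gamma$, because $\boldsymbol\gamma(K)$ is a compact subset of $\Gamma$.

**Theorem 3.4.** *(i) For every $m$ and every $\widehat{\boldsymbol\gamma}(Z)\in\Gamma$, the statistic $\widehat M$ is strictly positive and exactly design-unbiased. It is exactly unbiased for the MSE of $\widehat\delta$ under every linking model.*

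*(ii) Suppose that the conjugate model holds and $E\|\widehat{\boldsymbol\gamma}\|^2<\infty$. Then*

$$
E[\widehat M|y]-{\rm CMSE}(\widehat\delta)=(E[\widehat U]-U)(a-y)+(E[\widehat W]-W)\{ny(a-y)+v_0+v_1a+v_2ay\}.
$$

*Under Assumption 3.2, the estimator (3.9) makes this bias $(1+y^2)\,o(m^{-1})$, uniformly in $y$.*

*Proof.* Part (i) follows from Theorem 3.1 and Lemma 2.1, since conjugate posteriors have positive variance.

For (ii), the loss minus $\widehat M$ is (3.8) evaluated at $\widehat{\boldsymbol\gamma}$. At the true $\boldsymbol\gamma$, (3.8) has conditional mean zero given $y$. Subtracting, and using the independence of $\widehat{\boldsymbol\gamma}$ and $(\xi,y)$, gives the formula. By Taylor's theorem, $E[\gamma_j(\widehat{\boldsymbol\eta})]=\gamma_j+m^{-1}c_{mj}(\boldsymbol\eta)+o(m^{-1})$. Boundedness and equicontinuity give $E[c_{mj}(\widehat{\boldsymbol\eta})]-c_{mj}(\boldsymbol\eta)\to0$. Hence (3.9) has bias $o(m^{-1})$. $\Box$

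### 3.3. Three examples

**[1] Fay–Herriot model.** Let $y|\xi\sim N(\xi,D)$, $\xi\sim N(\mu,A)$ and $B=D/(A+D)$. Then

$$
\delta_G=y-\frac B2(y-\mu),\qquad M_G=D(1-B)+\frac{B^2}{4}(y-\mu)^2 .
$$

For an arbitrary prior, $\delta_G=(y+a)/2$, and its MSE exceeds the Bayes risk $E[V]$ by $(D-E[V])/4$.

**[2] Poisson-gamma model.** Here

$$
\delta_G=\frac12\Big(y+\frac{ny+\nu\mu+1}{n+\nu}\Big),\qquad M_G=\frac{a}{n+\nu}+(\delta_G-a)^2 .
$$

For an arbitrary prior, $\delta_G$ is the average of $y$ and the posterior mean that one additional event would have produced.

**[3] Binomial-beta model.** Here

$$
\delta_G=\frac{(2n+\nu)y+\nu\mu+1}{2(n+\nu+1)},\qquad M_G=\frac{a(1-a)}{n+\nu+1}+(\delta_G-a)^2 .
$$

For instance, take $n=2$ and the uniform prior. Then $\delta_G=0.2,\,0.5,\,0.8$ and $M_G=0.04,\,0.05,\,0.04$, and both sides of Theorem 3.1 equal $0.04+0.02\,\xi(1-\xi)$. The Bayes estimator coincides with $\delta_G$ exactly when $\mu=1/2$ and $\nu(n+\nu)=2n$.

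## 4. Best Prediction with a Nonnegative Design-Unbiased MSE Estimator

We now drop conditional unbiasedness, and minimize the MSE over all procedures with $M\ge0$ that satisfy (2.1).

### 4.1. The normal case

By rescaling, let $y|\xi\sim N(\xi,1)$, and let $G$ be any prior. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and put $s=y-a=-f'/f$.

Suppose that $t$ is locally Lipschitz, with $t$ and $t'$ polynomially bounded. By Stein's (1981) identity, the predictor $y-t(y)$ satisfies (2.1) with

$$
M_t=1-2t'+t^2 . \tag{4.1}
$$

If $t=-2v'/v$, then $M_t=1+4v''/v$. The Bayes estimator corresponds to $v=\sqrt f$. This suggests the following construction, which is justified in Appendix C.

**Lemma 4.1.** *Among the continuous functions $w$ with $0\le w\le\sqrt f$ and $4w''+w\ge0$ in the sense of distributions, there is a greatest one, $v$. It has the following properties.*

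*(a) $0<v\le\sqrt f$, and $v'$ is locally Lipschitz.*

*(b) $4v''+v\ge0$ almost everywhere, with equality on $\{v<\sqrt f\}$.*

*(c) $t=-2v'/v$ and $t'$ are polynomially bounded.*

With this $t$, define

$$
\delta_G^+=y-t(y),\qquad M_G^+=M_t,\qquad R(G)=\int M_G^+f\,dy .
$$

We set $M_G^+=0$ on any exceptional null set. The key inequality is the following.

**Lemma 4.2.** *Let $\bar t$ be locally square integrable. Let $\lambda$ be a nonnegative Radon measure with $\lambda\ge1-2\bar t'+\bar t^{\,2}$ in the sense of distributions. Then $\int f\,d\lambda\ge R(G)$.*

*Proof.* Let $w=v\chi$, where $\chi$ is smooth with compact support and $0\le\chi\le1$. Since $w^2\le f$,

$$
\int f\,d\lambda\ge\int w^2d\lambda\ge\int(w^2+4\bar t\,ww'+\bar t^{\,2}w^2)\ge\int(w^2-4w'^2).
$$

Integration by parts turns the last integral into

$$
\int\chi^2\,v(v+4v'')-4\int v^2\chi'^2 .
$$

By (b), $v(v+4v'')=M_G^+v^2=M_G^+f$. Let $\chi\uparrow1$ with $\sup|\chi'|\to0$, and use $\int v^2\le1$. $\Box$

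Equality holds for $\bar t=t$ and $d\lambda=M_t\,dy$. The proof uses only (a) and (b), so every function with these two properties gives the same value $R(G)$.

To include approximately unbiased estimators, we state the lower bound for sequences. The law of $Z$ may depend on $m$.

**Assumption 4.1.** $M_m\ge0$, and there is an $A\ge0$ such that, for every $\mu\in\mathbb R$, the prior $\xi\sim N(\mu,A)$ gives $\sup_mE[L_m]<\infty$ and $E[M_m-L_m]\to0$.

For $A=0$ this is asymptotic design-unbiasedness. A single procedure satisfying $M\ge0$ and (2.1) qualifies as a constant sequence. For $A>0$ it is first-order unbiasedness in a Fay–Herriot model in which the regression mean of the area is unrestricted.

**Theorem 4.1.** *(i) $M_G^+$ is nonnegative and design-unbiased for $\delta_G^+$, and ${\rm MSE}(\delta_G^+)=R(G)$.*

*(ii) Under Assumption 4.1, $\liminf_m{\rm MSE}(\delta_m)\ge R(G)$ for every prior $G$.*

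*(iii) Suppose that the other areas have known sampling variances $D_j\le\bar D$. There are procedures, not depending on $G$, such that $M_m$ is nonnegative and exactly design-unbiased, and ${\rm MSE}(\delta_m)\to R(G)$ whenever the area means are i.i.d. from $G$.*

*Proof.* Part (i) follows from Lemma 4.1 and (4.1).

(ii) Let $E_Z$ denote integration over $Z$, and put

$$
\bar t_m=E_Z[y-\delta_m],\qquad d\rho_m=E_Z[(y-\delta_m)^2]\,dy,\qquad d\lambda_m=E_Z[M_m]\,dy .
$$

Let $g_\mu$ be the $N(\mu,1+A)$ density. When $y$ has the marginal density $g=g_\mu$ or $g=\varphi(\cdot-\mu)$, expanding the square gives

$$
E[L_m]=1+\int g\,d\rho_m+2\int g'\,\bar t_m\,dy . \tag{4.2}
$$

By Assumption 4.1, $\int g_\mu\,d(\rho_m+\lambda_m)$ is bounded in large $m$ for each $\mu$. Choose a subsequence along which the MSE under $G$ tends to its lower limit, $\rho_m\to\rho$ and $\lambda_m\to\lambda$ vaguely, and $\bar t_m\to\bar t$ weakly in $L^2$ on compact sets. Then $d\rho\ge\bar t^{\,2}dy$.

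For both choices of $g$, the ratio $g/(g_{\mu-1}+g_{\mu+1})$ tends to zero at infinity. Hence the integrals of $g$ against $\rho_m$ and $\lambda_m$ converge. The last integral in (4.2) converges too, since the Cauchy–Schwarz inequality controls its tails. Thus

$$
\int g_\mu\,d\lambda=1+\int g_\mu\,d\rho+2\int g_\mu'\,\bar t\,dy\quad\text{for every }\mu .
$$

This says that the distribution $g_0\cdot(\lambda-1-\rho+2\bar t')$ has zero Laplace transform. It is the sum of a finite signed measure and the derivative of an integrable function, both having all exponential moments. Its Fourier transform therefore vanishes, and

$$
\lambda=1+\rho-2\bar t'\ge1-2\bar t'+\bar t^{\,2}.
$$

Substituting the equality into the limit of (4.2) gives $E_\xi[L_m]\to\int\varphi(y-\xi)\,\lambda(dy)$ for every $\xi$. By Fatou's lemma and Lemma 4.2, $\liminf{\rm MSE}(\delta_m)\ge\int f\,d\lambda\ge R(G)$.

(iii) Let $\mathcal T$ be the class of compactly supported Lipschitz functions $\tau$ with $M_\tau\ge0$ almost everywhere. This inequality is equivalent to $(\arctan\tau)'\le1/2$. Let $r(\tau)$ be the MSE of $y-\tau(y)$ under $G$.

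Truncate $\arctan t$ between $\pm(N-|y|)_+/2$. Maxima and minima preserve the bound on the derivative, so this gives members of $\mathcal T$. They are bounded by $|t|$ and converge to $t$ as $N\to\infty$. Also $t\in L^2(f)$, because Lemma 4.2 with $\bar t=0$ gives $R(G)\le1$. Hence $\inf_{\mathcal T}r=R(G)$.

Choose a sequence $\tau_1,\tau_2,\ldots$ dense in $\mathcal T$ for the supremum norm. Then $\inf_kr(\tau_k)=R(G)$ for every $G$. With $T^2=(\log m)/(2\bar D)$, define the deconvolution estimator

$$
\widehat f(x)=\frac1{2\pi}\int_{-T}^Te^{-i\omega x-\omega^2/2}\,\frac1{m-1}\sum_je^{i\omega y_j+D_j\omega^2/2}\,d\omega ,
$$

where the sum is over the other areas. For every $G$,

$$
E\sup|\widehat f-f|\le\varepsilon_m:=Tm^{1/4}(m-1)^{-1/2}+\int_{|\omega|>T}e^{-\omega^2/2}d\omega\to0 .
$$

Let $k_m\to\infty$ so slowly that $\varepsilon_m\max_{k\le k_m}\int|M_{\tau_k}-1|\to0$. Select $\widehat k\le k_m$ to minimize $\int(M_{\tau_k}-1)\widehat f$, and use the predictor $y-\tau_{\widehat k}(y)$ with its estimator (4.1). This estimator is design-unbiased because $\widehat k$ depends only on $Z$. Since $r(\tau)=1+\int(M_\tau-1)f$, the MSE is $\min_{k\le k_m}r(\tau_k)+o(1)$, which tends to $R(G)$. $\Box$

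We now evaluate $R(G)$. For $1/2<B\le1$, let $y_B$ be the root of $\tan(y/2)=By$ in $(0,\pi)$. In particular $y_1=2.3311\ldots$, and we put

$$
\kappa=2y_1\varphi(y_1)=0.1228\ldots .
$$

**Theorem 4.2.** *(i) Let $G=N(0,A)$ and $B=1/(1+A)$. If $B\le1/2$, then $R(G)=1-B$. If $B>1/2$, an optimal predictor is*

$$
\begin{cases}y-\tan(y/2),&|y|\le y_B,\\ (1-B)y,&|y|>y_B,\end{cases}
$$

*and, with $x_B=\sqrt B\,y_B$,*

$$
R(G)=2(1-B)\{1-\Phi(x_B)\}+2Bx_B\varphi(x_B)>1-B. \tag{4.3}
$$

*(ii) Under Assumption 4.1, $\liminf_mE_\xi[L_m]\ge\kappa$ for every $\xi$. At any prescribed $\xi$, some procedure with a nonnegative design-unbiased $M$ attains $\kappa$.*

*(iii) $\max_G\{R(G)-E[V]\}=\kappa$.*

*Proof.* (i) Here $s=By$. If $B\le1/2$, then $v=\sqrt f$ has properties (a)–(c).

If $B>1/2$, let $v=\sqrt f$ for $|y|\ge y_B$. For $|y|<y_B$, let $v$ be the multiple of $\cos(y/2)$ that makes it continuous. The definition of $y_B$ makes $v'$ continuous.

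The function $By-\tan(y/2)$ is concave on $[0,\pi)$ and vanishes at $0$ and $y_B$. It is therefore positive on $(0,y_B)$, where it equals $\{\log(v^2/f)\}'$, and so $v^2\le f$. Its slope at $y_B$ is negative, which gives $1-2B+B^2y^2\ge0$ for $|y|\ge y_B$. Thus (a)–(c) hold, and

$$
R(G)=\int_{|y|>y_B}(1-2B+B^2y^2)f\,dy .
$$

This integral is (4.3). The inequality there is strict because the predictor differs from the Bayes estimator.

(ii) Apply Theorem 4.1 to the point mass at $\xi$. By translation and (4.3) with $B=1$, this prior has $R(G)=\kappa$.

(iii) Point masses attain $\kappa$, so it remains to prove the upper bound. Let $\tau$ be the function $t$ of part (i) for $B=1$. Put $e=y-\xi$ and $\bar t(y)=E[\tau(e)|y]$. Differentiating $\bar tf=(\tau\varphi)*G$ gives

$$
\bar t'=E[\tau'(e)|y]-{\rm Cov}(e,\tau(e)|y).
$$

Therefore

$$
\begin{aligned}
1-2\bar t'+\bar t^{\,2}&=E[M_\tau(e)|y]+2\,{\rm Cov}(e,\tau(e)|y)-{\rm Var}(\tau(e)|y)\\
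&\le E[M_\tau(e)|y]+V .
\end{aligned}
$$

The right side is nonnegative. Since $e\sim N(0,1)$, its expectation is $\kappa+E[V]$. Lemma 4.2 completes the proof. $\Box$

For a general sampling variance $D$, part (ii) gives ${\rm DMSE}\ge\kappa D$ at every $\boldsymbol\xi$, for any predictor with finite DMSE and a nonnegative design-unbiased estimator of it. This holds whatever covariates and linking model are used.

Part (i) also limits robust estimation of the unconditional MSE. Suppose that $A<D$ and that the MSE of a predictor tends to the Bayes risk under a correctly specified Fay–Herriot model. Then no sequence of estimators of its MSE satisfies Assumption 4.1. This bears on MSE estimation at fixed covariates under a misspecified mean function, which Rao and Rao (2026, Section 3.4) list as open for the observed best predictor. For such areas, a nonnegative solution requires some restriction on the mean function.

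### 4.2. The Poisson case

Absorb $n$ into $\xi$, so that the count $z$ is Poisson with mean $\xi$. Let $f_z$ be its marginal probabilities. The posterior mean $a_z=(z+1)f_{z+1}/f_z$ (Robbins, 1956) is nondecreasing in $z$. The identity $E_\xi[\xi g(z)]=E_\xi[zg(z-1)]$ shows that a predictor $d=(d_z)$ with finite risk has the unbiased risk estimate

$$
M_z(d)=d_z^2-2zd_{z-1}+z(z-1).
$$

For a positive sequence $p$, put $d_z(p)=(z+1)p_{z+1}/p_z$. Let $\mathcal P$ be the class of positive sequences $p\le f$ such that $M_z(d(p))\ge0$ for all $z$.

**Theorem 4.3.** *Suppose that $G$ has finite variance. Then $\mathcal P$ has a greatest element $p$, and $d=d(p)$ has the smallest MSE among all procedures with $M\ge0$ that satisfy (2.1).*

*Proof.* Let $\varepsilon=\min(a_0,1/2)$. The choice $p_0=f_0$, $d_0=\varepsilon^2/2$ and $d_z=\varepsilon$ for $z\ge1$ defines a member of $\mathcal P$.

The quantity $M_z(d(p))$ is continuous in $p_z$ and increasing in $p_{z-1}$ and $p_{z+1}$. Hence the pointwise supremum $p$ of $\mathcal P$ belongs to $\mathcal P$. Moreover, $M_z(d)=0$ whenever $p_z<f_z$, since otherwise $p_z$ could be increased. In particular $p_0=f_0$.

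If $p_z=f_z$, then $d_z\le a_z$. Otherwise $d_z^2\le2zd_{z-1}$. By induction, $d_z\le\max(a_z,2z)$. Thus $d$ has finite risk by Lemma 3.1, and $\sum_z f_zd_z^2<\infty$.

Let $(\delta,M)$ be a competitor, and put $\bar d_z=E[\delta|z]$. Completeness gives $E[M|z]=M_z(\bar d)+{\rm Var}(\delta|z)$. Since $M\ge0$ and $p\le f$, for every $N$ we have

$$
\begin{aligned}
{\rm MSE}(\delta)&\ge\sum_{z\le N}p_zM_z(\bar d)\\
&=\sum_{z\le N}p_zM_z(d)+\sum_{z<N}p_z(\bar d_z-d_z)^2+p_N(\bar d_N^{\,2}-d_N^2).
\end{aligned}
$$

Let $N\to\infty$. Since $p_Nd_N^2\to0$ and $p_zM_z(d)=f_zM_z(d)$, we obtain ${\rm MSE}(\delta)\ge\sum_zf_zM_z(d)={\rm MSE}(d)$. $\Box$

## 5. Numerical Comparison

Table 1 evaluates the formulas above in the Fay–Herriot model with known hyperparameters. The last row is the marginal probability $2\Phi(\sqrt{2-1/B})-1$ that the design-unbiased MSE estimate of the Bayes estimator is negative.

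**Table 1.** Smallest attainable MSE, divided by $D$, for five shrinkage factors $B$.

| Requirement on the reported error | $B=0.5$ | $0.6$ | $0.75$ | $0.9$ | $1$ |
|---|---|---|---|---|---|
| None (Bayes estimator) | 0.500 | 0.400 | 0.250 | 0.100 | 0 |
| Nonnegative and design-unbiased | 0.500 | 0.401 | 0.270 | 0.171 | 0.123 |
| Conditionally unbiased and design-unbiased | 0.625 | 0.550 | 0.438 | 0.325 | 0.250 |
| *Probability of a negative estimate (Bayes)* | 0 | 0.44 | 0.59 | 0.65 | 0.68 |

Nonnegativity alone costs little unless the shrinkage is strong. However, $M_G^+$ is zero wherever $v<\sqrt f$, so the second row is best read as a bound. The matching predictor costs more, but its reported error is the actual CMSE and is strictly positive for every nondegenerate prior.

## 6. Concluding Remarks

In NEF-QVF mixed models, the need to choose among the conditional, design and unconditional MSEs depends on the predictor. For the predictor (1.1), one statistic equals the first and is exactly unbiased for the other two. By Lemma 2.1 this also holds for hierarchical and spatial priors, with conditioning on all the data. Theorem 3.2 shows that the accompanying loss of efficiency is unavoidable, and Section 4 gives the exact loss when only nonnegativity and design-unbiasedness are required.

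All the results assume the sampling model (3.1) with known $n$. The uniqueness theorem uses a sixth moment, which may not be necessary. The optimal predictor of Section 4 has been found for the two families with $v_2=0$. Its form for $v_2\ne0$, including the binomial family, remains open.

## Appendix A. Proof of Lemma 3.1

The binomial case is immediate. Below, $C$ denotes constants that may depend on $G$ and $n$.

In the normal case,

$$
E[e^{n(\xi-y)^2/2}|y]=\Big\{\int e^{-n(\xi-y)^2/2}G(d\xi)\Big\}^{-1}\le Ce^{ny^2},
$$

and Jensen's inequality gives $b\le C(1+y^2)$.

In the Poisson case, similarly, $a^{-z}e^{na}\le E[\xi^{-z}e^{n\xi}|z]\le C^{z+1}$. Since $\log a\le\sqrt a$, this gives $a=O(1+z^2)$. The bound on $b$ follows from $b(z)=a(z)a(z+1)$.

If $v_2>0$, then $\Theta$ is bounded above. Let $\theta^*$ be the upper end of the prior support of $\theta$, and put $I_j(y)=\int\xi^je^{n\{\theta y-\psi(\theta)\}}dG$. The likelihood at each fixed $y$ is bounded in $\theta$, so $I_2(y)<\infty$. For $y\ge1$ and every $\varepsilon>0$,

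$$
I_2(y)\le e^{n\theta^*(y-1)}I_2(1),\qquad I_0(y)\ge c_\varepsilon e^{(n\theta^*-\varepsilon)y}
$$

with $c_\varepsilon>0$. Hence $b=I_2/I_0=O(e^{\varepsilon y})$. In the GHS case the same argument applies as $y\to-\infty$. In the gamma case, $k=b/a$ has derivative $nW\ge0$, so $b\le k^2\le k(1)^2$ on $(0,1]$.

The posterior mean is nondecreasing in $y$. Hence $Q(a)$ is bounded away from zero, except possibly on $(0,1]$ in the gamma case. Outside this exception,

$$
|\delta_G|\le C(1+V)(1+|a|+|y|).
$$

This bound is square integrable under each $f(y|\xi)$, whose tails decay at least exponentially. If $E[\xi^6]<\infty$, it is square integrable under $f$ by Hölder's inequality. Indeed, $E[V^3]$ and $E[a^6]$ are at most $E[\xi^6]$, and $E_\xi[y^6]$ is a polynomial in $\xi$ of degree at most six.

In the remaining gamma case, $\delta_G=k(1+y/a)/2$ and $y/a\le E[y/\xi|y]$. Since $E[(y/\xi)^2]=1+1/n$, we have $\int_0^1\delta_G^2f\,dy<\infty$. Finally, $f(y|\xi)/f(y)$ is bounded on $(0,1]$, because $I_0$ is decreasing there. $\Box$

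## Appendix B. Proof of Theorem 3.3

For the point mass at $a$, the matching condition reads $E_\xi[\Delta(y,a,0)]=(\xi+a)/2$ for $\xi\ne a$. Completeness and continuity give $\Delta(y,a,0)=(y+a)/2$ for all $a$ and almost all $y$. Hence

$$
\Delta=\{y+a+Vh(y,a,V)\}/2,
$$

where $h$ is continuous in $(a,V)$ and locally uniformly bounded by a polynomial in $|y|$. The matching condition becomes

$$
E_\xi\big[(\xi-a)(\xi-y)-V\{1+(\xi-a)h\}\big]=0. \tag{B.1}
$$

Fix $\xi_0=\psi'(\theta_0)$, and put $X(r)=\psi'(\theta_0+r)-\xi_0$. For small $r$ and $t\ne0$, take $\xi=\xi_0+X(r)$. Let the prior have mass $1-\varepsilon$ at $\xi_0$ and mass $\varepsilon$ at $\xi_0+X(t)$. If $P$ is the posterior probability of the second point, then

$$
a=\xi_0+PX(t),\qquad V=P(1-P)X(t)^2 .
$$

As $\varepsilon\to0$, the ratio $P/\varepsilon$ tends to the likelihood ratio of the two points, and is eventually bounded by twice that ratio. Divide (B.1) by $\varepsilon$ and use $E_\xi[\xi-y]=0$. Dominated convergence gives

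$$
X(r+t)-X(r)-X(t)=X(r)X(t)\,g(r+t), \tag{B.2}
$$

where $g(r)$ is the mean of $h(y,\xi_0,0)$ at the natural parameter $\theta_0+r$. The function $g$ is analytic.

Differentiate (B.2) in $t$ at $t=0$, using $X'(r)=Q(\xi)$. This gives $Q(\xi_0)g(r)=k(\xi)$, where $k(\xi)=\{Q(\xi)-Q(\xi_0)\}/(\xi-\xi_0)$. The second derivative at $t=0$ gives

$$
Q(\xi)Q'(\xi)-Q(\xi_0)Q'(\xi_0)=Q'(\xi_0)\{Q(\xi)-Q(\xi_0)\}+2Q(\xi)\{Q'(\xi)-k(\xi)\}.
$$

This simplifies to

$$
2\{Q(\xi)-Q(\xi_0)\}=(\xi-\xi_0)\{Q'(\xi)+Q'(\xi_0)\}.
$$

Differentiating twice in $\xi$ yields $Q'''=0$ near the arbitrary point $\xi_0$. $\Box$

## Appendix C. Proof of Lemma 4.1

We use the classical reduction of trigonometric convexity to ordinary convexity. On $|y-c|<\pi$, put

$$
x=\tan\frac{y-c}2,\qquad \widetilde w(x)=\frac{w(y)}{\cos\{(y-c)/2\}} .
$$

Then $\widetilde w''=(4w''+w)\cos^3\{(y-c)/2\}$. Thus $4w''+w\ge0$ if and only if $\widetilde w$ is convex for every $c$. A pointwise finite supremum of convex functions is convex. Hence the supremum $v$ of the class in the lemma belongs to that class.

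The function $w=\varepsilon\cos^2\{(y-c)/4\}\,1(|y-c|\le2\pi)$ is continuously differentiable and satisfies $4w''+w=\varepsilon/2$ on its support. It belongs to the class for small $\varepsilon$, so $v(c)>0$ for every $c$.

Suppose that $v(c)<\sqrt{f(c)}$. Replacing $\widetilde v$ by its chord on a short interval around $x=0$ gives another member of the class. By maximality, $\widetilde v$ is affine there, so $4v''+v=0$ near $c$.

Suppose instead that $v(c)=\sqrt{f(c)}$. Then the convex function $\widetilde v$ is touched from above by a smooth function, so it is differentiable at the point of contact, with the same derivative. A differentiable convex function is continuously differentiable.

It follows that $t=-2v'/v$ is continuous, equals $s$ on the closed set $\{v=\sqrt f\}$, and satisfies $2t'=1+t^2$ elsewhere. Hence $t$ is locally Lipschitz. This proves (a) and (b).

On each component of $\{v<\sqrt f\}$, the function $v$ is a multiple of $\cos\{(y-c)/2\}$ for some $c$. Since $v>0$, the component has length less than $2\pi$, and $t$ is monotone on it between the values of $s$ at its ends. By Lemma 3.1, $s$ and $s'=1-V$ are polynomially bounded. Finally, $t'=s'$ almost everywhere on $\{v=\sqrt f\}$. This proves (c). $\Box$
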